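\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{P}{\to}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}

\title{Gini asymptotics under infinite variance via pairwise minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Fontanari, Taleb and Cirillo
that the nonparametric Gini estimator has a right-skewed $\alpha$-stable limit
when the data have tail index $\alpha\in(1,2)$. The numerator of the estimator
is the sample mean minus the average of the pairwise minima. Since
$\min(x,y)^2\le xy$ for nonnegative $x$ and $y$, this average has variance at
most $4\mu^2/n$, where $\mu$ is the population mean. Slutsky's theorem then
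carries the limit of the sample mean over to the estimator.

No order statistics, empirical processes or linearization are needed. The scale
of the limit is $(1-g)/\mu$, where $g$ is the Gini index. This agrees with a
recent result of Beare and Kaji, and replaces the value $1/\mu$ in the original
statement.
\end{abstract}

\section{Introduction}

Income and wealth are commonly modeled with Pareto-like tails \cite{kk}. When
the tail index lies between one and two, the Gini index is well defined, but
the variance is infinite and the Gaussian theory for the sample index
\cite{hoeffding} does not apply. Fontanari, Taleb and Cirillo \cite{ftc} found
what takes its place: a slower rate of convergence, and a stable limit totally
skewed to the right. The purpose of this note is to prove their theorem with a
single variance bound.

We know of two earlier proofs. The one in \cite{ftc} writes the estimator in
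terms of order statistics, and replaces them with i.i.d.\ terms by means of a
Vapnik--Chervonenkis inequality. It then studies the tails of the transformed
observations, using a rearrangement inequality and Breiman's theorem, in order
to place them in a stable domain of attraction.

The second proof is part of a much broader study by Beare and Kaji
\cite[Proposition 6.2 and Corollary 6.3]{bk}. They linearize the integrated
quantile process, and treat separately the linear part and a remainder, which
they relate to the integrated squared error of the empirical distribution
function. From this they obtain a functional limit for the Lorenz curve, and
they integrate it. Their work shows that under infinite variance the sample
mean alone determines the Gini limit. For stable limits of general
U-statistics, which we shall not need, see \cite{hw}.

Our proof works directly with the pairs of observations that define the
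estimator. It rests on two facts about nonnegative numbers:
\begin{equation}\label{facts}
\min(x,y)=\frac{x+y}{2}-\frac{|x-y|}{2},
\qquad\qquad \min(x,y)^2\le xy .
\end{equation}
By the first, the numerator of the estimator differs from the sample mean by an
average of minima. By the second, these minima have a finite variance as soon
as the data have a finite mean. Their average can therefore be discarded as a
whole, with no expansion and no tail estimate.

The ingredients are classical. Expressing the Gini index through the expected
minimum of two draws is equivalent to Dorfman's formula \cite{dorfman}, see
also \cite[Chapter 2]{ys}. That a minimum of independent variables gains
moments is folklore, and bounding a variance by counting overlapping pairs goes
back to Hoeffding \cite{hoeffding}. What we add is the observation that
together they prove the theorem.

Two constants in the statement of \cite{ftc} have to be amended: the scale of
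the Gini limit lacks a factor $1-g$, and the constant defining the normalizing
sequence is inverted.\footnote{Numbers of theorems and equations of \cite{ftc}
refer to the arXiv version.} The factor $1-g$ is already contained in the
result of \cite{bk}. With these constants corrected, we prove the whole
statement, and we drop its assumptions that the distribution is continuous and
bounded away from zero.

Section \ref{sec:main} states the variance bound and the limit theorems, and
explains the two amendments. Section \ref{sec:pareto} treats Paretian data, and
Section \ref{sec:end} concludes. The three main proofs are given in full in the
Technical Appendix.

\section{Asymptotics of the estimator through pairwise minima}\label{sec:main}

Let $X,X_1,X_2,\dots$ be i.i.d.\ nonnegative random variables with c.d.f.\ $F$
and mean $\mu\in(0,\infty)$. The Gini index is
\[
g=\frac{\theta}{\mu},\qquad \theta=\frac12\,\E|X_1-X_2| .
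\]
For $n\ge2$ its nonparametric estimator is
\begin{equation}\label{estimator}
G_n^{NP}=\frac{\hat\theta_n}{\bar X_n},\qquad
\hat\theta_n=\binom n2^{-1}\sum_{1\le i<j\le n}\frac{|X_i-X_j|}{2},\qquad
\bar X_n=\frac1n\sum_{i=1}^nX_i ,
\end{equation}
with $G_n^{NP}=0$ if all the observations vanish. These are the quantities
studied in \cite{ftc}.\footnote{There $\hat\theta_n$ appears as
$\frac1n\sum_i Z_{(i)}$, with $Z_{(i)}=(2\frac{i-1}{n-1}-1)X_{(i)}$. The two
expressions agree because the order statistic $X_{(i)}$ enters the pairwise
differences $i-1$ times with a plus sign and $n-i$ times with a minus sign.
Also, $\theta=\E[X_1\sign(X_1-X_2)]$ by symmetry, and for continuous $F$ this
is the centering $\E[(2F(X)-1)X]$ used there.}

The next lemma says that $\hat\theta_n$ and $\bar X_n$ make the same estimation
error, up to a term of order $n^{-1/2}$, however fat the tail is.

\begin{lem}\label{lem:var}
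Let $X\ge0$ have mean $\mu\in(0,\infty)$, and define $R_n$ by
\begin{equation}\label{numerator}
\hat\theta_n-\theta=(\bar X_n-\mu)-R_n .
\end{equation}
Then, for every $n\ge 2$,
\begin{equation}\label{bound}
\E R_n^2\le\frac{4\mu^2}{n}.
\end{equation}
Moreover $g<1$.
\end{lem}

Subtract $g(\bar X_n-\mu)$ from both sides of Equation \eqref{numerator}. Since
$\theta=g\mu$ and $\hat\theta_n=\bar X_nG_n^{NP}$, we get the exact identity
\begin{equation}\label{ratio}
\bar X_n\,(G_n^{NP}-g)=(1-g)(\bar X_n-\mu)-R_n .
\end{equation}

\subsection{A short reminder on $\alpha$-stable laws}

Fix $\alpha\in(1,2)$. We write $S(\alpha,\beta,\gamma,\delta)$ for the law with
characteristic function
\[
t\mapsto\exp\Big\{-\gamma^\alpha|t|^\alpha
\Big(1-i\beta\sign(t)\tan\frac{\pi\alpha}{2}\Big)+i\delta t\Big\},
\]
and $S_{\alpha,1}$ for a random variable with law $S(\alpha,1,1,0)$. For
$\gamma>0$, the variable $\gamma S_{\alpha,1}$ has law $S(\alpha,1,\gamma,0)$.

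The hypothesis $X\in DA(S_\alpha)$ means that the partial sums of the $X_i$,
suitably centered and scaled, converge to a nondegenerate $\alpha$-stable law.
The Generalized Central Limit Theorem makes this explicit
(\cite[Section XVII.5]{feller}, \cite[Theorem 4.5.1]{whitt}). For $X\ge0$, the
hypothesis holds if and only if $P(X>x)=x^{-\alpha}L(x)$ with $L$ slowly
varying. In that case $0<\mu<\infty$, and there are sequences $c_n\to\infty$
such that
\begin{equation}\label{norming}
\frac{nL(c_n)}{c_n^\alpha}\to
C_\alpha=\frac{\alpha-1}{\Gamma(2-\alpha)\,|\cos(\pi\alpha/2)|}.
\end{equation}
Every such sequence has the form $c_n=n^{1/\alpha}L_0(n)$ with $L_0$ slowly
varying, and
\begin{equation}\label{gclt}
r_n(\bar X_n-\mu)\dto S_{\alpha,1},\qquad\text{where }\
r_n=\frac{n}{c_n}=\frac{n^{\frac{\alpha-1}{\alpha}}}{L_0(n)} .
\end{equation}
We apply this theorem only to the observations themselves. Its sole role is to
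identify the normalization and the limit in a convergence that is assumed.

\subsection{The $\alpha$-stable limit}

Theorems \ref{thm:gmd} and \ref{thm:gini} correspond to the theorems with the
same numbers in \cite{ftc}. The first concerns the numerator of the estimator,
and the second the estimator itself.

\begin{thm}\label{thm:gmd}
Let $X\ge0$ and $X\in DA(S_\alpha)$ with $\alpha\in(1,2)$, and let $L_0$ be
determined by Equation \eqref{norming}. Then $\hat\theta_n\pto\theta$ and
\[
\frac{n^{\frac{\alpha-1}{\alpha}}}{L_0(n)}\,\big(\hat\theta_n-\theta\big)
\dto S_{\alpha,1}.
\]
\end{thm}

\begin{thm}\label{thm:gini}
Under the hypotheses of Theorem \ref{thm:gmd}, and with the same $L_0$, we have
$G_n^{NP}\pto g$ and
\[
\frac{n^{\frac{\alpha-1}{\alpha}}}{L_0(n)}\,\big(G_n^{NP}-g\big)
\dto\frac{1-g}{\mu}\,S_{\alpha,1}
\sim S\Big(\alpha,1,\frac{1-g}{\mu},0\Big).
\]
The limit is nondegenerate and totally skewed to the right.
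\end{thm}

Stability plays no part in the argument. It therefore also gives the Gini limit
under the more general hypothesis of \cite{bk}, together with a converse.

\begin{cor}\label{cor:transfer}
Let $X\ge0$ have mean $\mu\in(0,\infty)$, let $r_n>0$ be any sequence with
$r_n/\sqrt n\to0$, and let $W$ be a real random variable. Then
\[
r_n(\bar X_n-\mu)\dto W
\quad\Longleftrightarrow\quad
r_n(G_n^{NP}-g)\dto\frac{1-g}{\mu}\,W .
\]
The same holds for the plug-in estimator $\frac{n-1}{n}G_n^{NP}$.
\end{cor}

\begin{proof}
Multiply Equation \eqref{ratio} by $r_n$. Lemma \ref{lem:var} gives
$r_nR_n\pto0$ and $1-g>0$, while $\bar X_n\pto\mu>0$. Slutsky's theorem thus
applies in both directions. Since $0\le G_n^{NP}\le1$, the two estimators
differ by at most $1/n$, and $r_n/n\to0$.
\end{proof}

\subsection{The two amended constants}

In \cite[Theorem 3]{ftc} the scale of the Gini limit is $1/\mu$. The proof
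there regards $\hat Z=X(2F(X)-1-g)$ as a shift of $X(2F(X)-1)$, and assigns to
it the tail of $X$. However, $\hat Z/X\to1-g$ as $X\to\infty$, and this is the
missing factor. It reflects the fact that a large observation raises the
denominator of the estimator as well as its numerator. No choice of a common
$L_0$ removes the discrepancy, because the scales in Theorems \ref{thm:gini}
and \ref{thm:gmd} are in the ratio $(1-g)/\mu$, and $g>0$ for every nonconstant
$X$. The Lorenz limit of \cite{bk} leads to the same ratio, the area under the
Lorenz curve being $(1-g)/2$.

The second amendment is only a matter of normalization. Equation (37) of
\cite{ftc} displays the reciprocal of the standard constant $C_\alpha$ in
\eqref{norming}, for which see \cite[Property 1.2.15]{st}. If that equation is
taken literally, the limits in Equation \eqref{gclt} and in Theorems
\ref{thm:gmd} and \ref{thm:gini} are all multiplied by $C_\alpha^{-2/\alpha}$.
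The proofs are unaffected.

\section{The Paretian case}\label{sec:pareto}

Let $P(X>x)=(x/c)^{-\alpha}$ for $x\ge c>0$. Here the mechanism behind Lemma
\ref{lem:var} is easy to see: the minimum of two observations is again
Paretian, with tail index $2\alpha$, and $2\alpha>2$ precisely when the mean of
$X$ is finite.

\begin{cor}
For Paretian observations with $\alpha\in(1,2)$,
\[
n^{\frac{\alpha-1}{\alpha}}\Big(G_n^{NP}-\frac1{2\alpha-1}\Big)\dto
S\Big(\alpha,\,1,\,
C_\alpha^{-1/\alpha}\,\frac{2(\alpha-1)^2}{\alpha(2\alpha-1)},\,0\Big).
\]
\end{cor}

\begin{proof}
The estimator is scale invariant, so take $c=1$. Then $L(x)=1$ for $x\ge1$, and
we may choose $L_0=C_\alpha^{-1/\alpha}$. We have $\mu=\frac{\alpha}{\alpha-1}$
and, by \eqref{facts}, $\mu-\theta=\E\min(X_1,X_2)=\frac{2\alpha}{2\alpha-1}$.
Hence $1-g=\frac{2(\alpha-1)}{2\alpha-1}$, and Theorem \ref{thm:gini} gives the
claim.
\end{proof}

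Omitting $1-g$ thus overstates the scale by a factor of $2$ when $\alpha=1.5$,
and of $6$ when $\alpha=1.1$. The small sample correction proposed in
\cite[Section 5]{ftc} is the distance between the mode and the mean of the
approximating stable law. This distance is proportional to the scale, so it too
should be multiplied by $1-g$, a factor that $1-G_n^{NP}$ estimates
consistently.

\section{Conclusions}\label{sec:end}

The nonparametric Gini estimator is a function of two averages: that of the
observations and that of their pairwise minima. Whenever the mean is finite,
the second has fluctuations of order at most $n^{-1/2}$. For tail indices
between one and two, the slow rate, the stable limit and the skewness
discovered in \cite{ftc} are therefore those of the sample mean, and a variance
bound is enough to prove it.

\section*{Technical Appendix}

\subsection*{Proof of Lemma \ref{lem:var}}

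Put $N=\binom n2$ and $Y_{ij}=\min(X_i,X_j)$ for $i<j$. Averaging the identity
in \eqref{facts} over the $N$ pairs, and then taking expectations, gives
\[
\bar X_n-\hat\theta_n=\frac1N\sum_{i<j}Y_{ij},\qquad \mu-\theta=\E Y_{12}.
\]
Thus $R_n=\frac1N\sum_{i<j}(Y_{ij}-\E Y_{ij})$. By the inequality in
\eqref{facts} and independence,
\[
\E Y_{ij}^2\le\E(X_iX_j)=\mu^2 ,
\]
so $\Cov(Y_{ij},Y_{kl})\le\mu^2$ by the Cauchy--Schwarz inequality. The
covariance is zero when $\{i,j\}$ and $\{k,l\}$ are disjoint, and each pair
meets exactly $2n-3$ pairs, itself included. Therefore
\[
\E R_n^2\le\frac{N(2n-3)\mu^2}{N^2}\le\frac{4\mu^2}{n}.
\]
Finally $P(Y_{12}>0)=P(X>0)^2>0$, so $\mu-\theta>0$, that is, $g<1$. \qed

\subsection*{Proof of Theorem \ref{thm:gmd}}

Since $\alpha<2$ and $L_0$ is slowly varying,
$r_n/\sqrt n=n^{\frac12-\frac1\alpha}/L_0(n)\to0$. By \eqref{bound}, both $R_n$
and $r_nR_n$ tend to zero in $L^2$, hence in probability. Equation
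\eqref{numerator} and the law of large numbers give $\hat\theta_n\pto\theta$.
Equations \eqref{numerator} and \eqref{gclt} and Slutsky's theorem give
\[
r_n(\hat\theta_n-\theta)=r_n(\bar X_n-\mu)-r_nR_n\dto S_{\alpha,1},
\]
as claimed. \qed

\subsection*{Proof of Theorem \ref{thm:gini}}

As $\hat\theta_n\pto\theta$ and $\bar X_n\pto\mu>0$, we have $G_n^{NP}\pto g$.
On the event $\{\bar X_n>0\}$, whose probability tends to one, Equation
\eqref{ratio} reads
\[
r_n(G_n^{NP}-g)=\frac{(1-g)\,r_n(\bar X_n-\mu)-r_nR_n}{\bar X_n}.
\]
Since $r_nR_n\pto0$, Equation \eqref{gclt} and Slutsky's theorem yield the
limit $\frac{1-g}{\mu}S_{\alpha,1}$. Its coefficient is positive by Lemma
\ref{lem:var}, so its law is $S(\alpha,1,\frac{1-g}{\mu},0)$. \qed

\end{document}
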